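# Online Budgeted Matching with General Bids in Thick Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal algorithms for Online Budgeted Matching (OBM) are known when every bid is a vanishing fraction of the budget. We consider indivisible bids that may reach any fraction $\kappa\in(0,1]$ of a hard budget. In place of small bids, we assume that the market is *$m$-thick*: the optimal recipient of a query cannot be guessed online with probability above $1/m$. We prove that as $m\to\infty$, the optimal randomized competitive ratio against the offline linear program is exactly $1-e^{-k/(k+1)}$, where $k=\lfloor1/\kappa\rfloor$. It is attained by a meta algorithm, LotteryAd, which lets each bidder act as if it had many copies of itself. The same algorithm is asymptotically optimal against the integral optimum for every finite catalog of requests with arbitrary packing constraints. The optimal ratio there is the limiting value of a one-bidder price game. Finally, with no thickness assumption, we show that the optimal randomized ratio of OBM against the linear program is $1-1/e-\kappa/e+O(\kappa^2)$.

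## 1 Introduction

Online Budgeted Matching (OBM) models the allocation of arriving queries to bidders with limited budgets, such as impressions to advertisers or virtual machines (VMs) to servers. A matched query earns the bidder's bid and consumes the same amount of its budget. Most of the theory rests on one of two assumptions.

- *Small bids.* The maximum bid-budget ratio $\kappa$ tends to zero. The optimal competitive ratio is then $1-1/e$ [17].
- *Fractional last match (FLM).* A bidder that cannot afford a query may take it and pay whatever it has left.

Yang, Li, Wierman and Ren [19] point out that VM placement satisfies neither. They prove that no deterministic algorithm then beats $1-\kappa$. They also give a meta algorithm, MetaAd, that scores bidders by a discounting function, and they leave the best such function open. Randomization gives a positive ratio even at $\kappa=1$, but the published bounds are far apart [16].

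A data center is large in a different sense. A VM may fill a whole server, but many servers could have hosted it. We call a market *thick* if no single bidder is likely to be the optimal recipient of a query. The bidders need not be alike, so they cannot simply be merged into one bidder with small bids. The deterministic bound $1-\kappa$ also persists in thick markets.

**Contributions.** We determine what randomized algorithms can achieve in thick markets. Our meta algorithm, LotteryAd, takes a scoring rule designed for $M$ copies of a bidder. On thick inputs it attains the ratio of that rule, up to a vanishing loss, with a single copy (Theorem 4.2). For OBM this gives $1-e^{-k/(k+1)}$ with $k=\lfloor1/\kappa\rfloor$, which is optimal for every $\kappa$ (Theorem 4.3). For any finite catalog of requests, including VMs that use several resources, we construct a scoring rule with which LotteryAd is asymptotically optimal among all online algorithms (Theorem 5.1). As an extension, we remove thickness at a cost of $O(\kappa^2)$. The worst-case price of indivisibility is therefore exactly $\kappa/e$ to first order (Theorem 4.4).

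## 2 Related Work

Online matching was introduced in [13]. The ratio $1-1/e$ for small bids is due to [17], and we use the multiplicative prices of the primal-dual analysis in [4]. For divisible queries with concave returns, [7] obtains optimal ratios from a one-bidder problem. With FLM and general bids, [10] first beat $1/2$, [11] achieves $0.530$, and [18] shows that $1-1/e$ is unattainable.

Without FLM, the closest works are [19] and [16]. For one bidder, the optimal ratio $1/2$ is achieved by simulating two knapsacks and following a random one [3, 9]. Our hidden copies extend this idea. For many bidders and $\kappa=1$, [16] obtains $1/4$ by halving an FLM guarantee and proves an upper bound of $0.461$. The same halving turns [11] into a ratio of $0.265$ against the integral optimum. Identical knapsacks are studied in [6].

Fractional *matchings* with small entries can be rounded online almost without loss. See [5] for regular graphs, and [2] and its references for the general case. Those results concern unit capacities, whereas our bidders have knapsack or arbitrary packing constraints. Passing requests through independent randomized algorithms in a fixed order goes back to [1]. The new step here is a lottery that treats the bidders in such an order almost equally.

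## 3 Problem Formulation

There are bidders $u\in[U]$ and queries $t\in[V]$. In round $t$ the bids $w_{u,t}\ge0$ are revealed, and the query is irrevocably matched to at most one bidder. The set matched to a bidder must remain *feasible*. Subsets of feasible sets are feasible, and the feasibility of a set is known once its queries have arrived. The reward $P$ is the sum of the matched bids.

Each bidder also has a set of *plans* $\mathcal P_u\subseteq[0,1]^V$. The benchmark is

$$
P^*=\max\Big\{w\cdot x:\ x_u\in\mathcal P_u\ \ \forall u,\quad \sum_u x_{u,t}\le1\ \ \forall t\Big\}. \tag{1}
$$

In OBM, a set is feasible for $u$ if its bids total at most $B_u$. Every *size* $z_{u,t}=w_{u,t}/B_u$ is at most $\kappa$. As in [19], the benchmark for OBM is the linear program (LP), whose plans satisfy $\sum_t w_{u,t}x_{u,t}\le B_u$. Section 5 uses the integral optimum, whose plans are the indicator vectors of feasible sets.

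The input $G$ may be random, with finite support, and is independent of the algorithm's coins. Let $G_t$ be the part revealed up to and including round $t$. An algorithm has ratio $\eta$ on a class of inputs if $\mathbb E[P]\ge\eta\,\mathbb E[P^*]$ for each of them.

**Definition 1 (Thickness).** A random feasible solution $x$ of (1) is *$m$-spread* if $\mathbb E[x_{u,t}\mid G_t]\le1/m$ for all $u,t$. An input is *$m$-thick* if it has an $m$-spread optimal solution.

The algorithm knows $m$ and $\kappa$, but nothing about the input distribution. Thickness has two different sources.

- **Many good allocations.** A fixed input is $m$-thick if it has $m$ optimal solutions with disjoint supports. It is also $m$-thick if the bidders fall into groups of at least $m$ identical ones, even when the groups are unknown.
- **An uncertain future.** The optimum may be unique but unpredictable. In the random upper-triangular input of [13], it is $m$-spread once the last $m-1$ queries are left unmatched.

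## 4 LotteryAd: Meta Algorithm for Thick Markets

### 4.1 An Upper Bound on the Competitive Ratio

**Proposition 4.1.** *Let $\kappa\in(0,1]$, $k=\lfloor1/\kappa\rfloor$ and $m\ge1$. On $m$-thick inputs of OBM, no randomized algorithm has ratio above $1-e^{-k/(k+1)}$, and no deterministic algorithm has ratio above $1-\kappa$.*

The proof is in Appendix A.1. The randomized bound uses the construction of [13] with sizes just above $1/(k+1)$. The deterministic bound adapts the example of [19].

### 4.2 Meta Algorithm Design

We replace the discounting function of MetaAd by a more general object.

**Definition 2 (Scoring rule).** A *scoring rule* is a deterministic online procedure that manages $M$ virtual copies of one bidder. For each query it outputs a score $s_t\in[0,w_t]$ and names a copy. If $s_t>0$, that copy must be able to take the query. The rule is then told whether it *wins*, which is possible only if $s_t>0$. On a win, the query is added to the named copy. The rule has *ratio $\Gamma$* if, for every query sequence, every pattern of wins and every plan $x$,

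$$
\frac1M\sum_{t\text{ won}}(w_t-s_t)\ \ge\ \sum_t x_t(\Gamma w_t-s_t). \tag{2}
$$

We call $w_t-s_t$ the *surplus* of a win. LotteryAd declares one copy of each bidder to be real and hides this choice from the bidder's rule.

**Algorithm 1 (LotteryAd).** The parameters are $m,M,L$ with $ML\ge m$, and a scoring rule for each bidder. Let $\delta=\Pr[\mathrm{Bin}(m-1,1/M)\ge L]$. Draw independent uniform *real copies* $J_u\in[M]$. In round $t$:

1. The rule of each bidder $u$ outputs a score $s_{u,t}$ and a copy $j_{u,t}$. Call $u$ a *hit* if $j_{u,t}=J_u$.
2. Let $\mu_{u,t}$ be the expectation of $s_{u,t}$ over all the algorithm's coins, for the input seen so far. The *shortlist* $S_t$ consists of the $m$ bidders with the largest positive values of $\mu_{u,t}-\delta w_{u,t}$. If fewer than $m$ values are positive, take all those bidders. Break ties by index.
3. Draw a fresh uniform $K_t\in\{0,\dots,L-1\}$. Let $H_{u,t}$ be the number of hits $v\in S_t$ with $v<u$.
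4. Every $u\in S_t$ with $H_{u,t}=K_t$ and $s_{u,t}>0$ wins.
5. If a winner is a hit, match the query to it.

Distinct hits in $S_t$ have distinct values of $H_{u,t}$, so a query is matched at most once. Bidder $u$ receives exactly the contents of copy $J_u$, so the matching is feasible. When $m=M=L=1$, the algorithm selects the highest score, as MetaAd does.

### 4.3 Competitive Analysis

**Theorem 4.2.** *Suppose every scoring rule has ratio $\Gamma$. For every input and every $m$-spread solution $x$, LotteryAd satisfies*

$$
\mathbb E[P]\ge(\Gamma-\varepsilon)\,\mathbb E[w\cdot x],\qquad \varepsilon=1-\frac{m}{ML}(1-\delta).
$$

*If $m\ge2$ and $m/M\ge3\ln m$, a suitable $L$ gives $\varepsilon=O\big(\sqrt{M\ln m/m}\big)$.*

The proof is in Appendix A.2, which also shows that the $\mu_{u,t}$ can be estimated by polynomially many simulations. It addresses two difficulties.

- **Keeping the real copy hidden.** If the wins of $u$ depended on $J_u$, the real copy could be much worse than the average copy. Information therefore flows only from lower to higher indices. This is also why the shortlist uses expected scores.
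- **Not favoring early bidders.** Stopping at the first hit would rarely reach the end of the shortlist. With a random $K_t$, each shortlisted bidder is reached with probability exactly $1/L$, whatever its score, unless at least $L$ hits precede it.

### 4.4 Competitive Algorithm Examples

#### 4.4.1 General Bids

Let $\gamma=k/(k+1)$. The *FirstFit rule* names the first copy in which the query fits, if there is one. Its score is $w_t(1-\theta)^+$, where

$$
\theta=c\prod_{i\text{ won so far}}\Big(1+\frac{z_i}M\Big),\qquad c=\Big(1+\frac1M\Big)^{-\gamma(M-1)}. \tag{3}
$$

**Theorem 4.3.** *Let $\eta_m(\kappa)$ be the optimal randomized ratio on $m$-thick inputs of OBM. For every $\kappa\in(0,1]$ and $m\ge2$, with $k=\lfloor1/\kappa\rfloor$,*

$$
1-e^{-k/(k+1)}-O\big((\ln m/m)^{1/3}\big)\ \le\ \eta_m(\kappa)\ \le\ 1-e^{-k/(k+1)}.
$$

*The hidden constant is absolute. LotteryAd with the FirstFit rule attains the lower bound.*

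The limit is about $0.393$ for $\kappa\in(\frac12,1]$, $0.487$ for $\kappa\in(\frac13,\frac12]$, and $0.528$ for $\kappa\in(\frac14,\frac13]$. It tends to $1-1/e$ as $\kappa\to0$.

#### 4.4.2 Power-of-Two Sizes

VM sizes are often obtained by repeatedly halving a server. In that case large bids cost nothing in the limit.

**Corollary 4.3.1.** *If all nonzero sizes lie in $\{1,\frac12,\frac14,\dots\}$, the optimal ratio on $m$-thick inputs tends to $1-1/e$.*

Without thickness, the ratio for these sizes is at most $1/2$, because a tiny query may or may not be followed by one of size $1$. Theorem 4.3 and the corollary are proved in Appendix A.3.

### 4.5 Extension to OBM without Thickness

The formula of Theorem 4.3 remains correct on arbitrary inputs up to a second-order term in $\kappa$.

**Theorem 4.4.** *There is a randomized algorithm that, given $\kappa$ and an upper bound on $V$, has ratio $1-e^{-(1-\kappa)}-O(\kappa^2)$ on all inputs of OBM. The optimal randomized ratio in this setting is*

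$$
1-\frac1e-\frac\kappa e+O(\kappa^2).
$$

This algorithm is different from LotteryAd. It computes a fractional allocation with a slightly smoothed discounting function, then rounds it using the online discrepancy theorem of [14]. A load fluctuation of order $\kappa$ matters mainly within distance $O(\kappa)$ of the budget, so its total cost is $O(\kappa^2)$. The proof is in Appendix A.4.

## 5 Optimal Scoring Rule Design

We now ask which scoring rule is best, and whether any other kind of algorithm does better.

A *catalog* consists of a finite set $T$ of types, rational bids $w_\tau>0$, and a finite downward-closed set $\mathcal F\subseteq\mathbb Z_{\ge0}^T$ that contains the unit vectors. For each bidder, a query either has a type or is unavailable. Its type may differ between bidders. A set of queries is feasible if its vector of type counts lies in $\mathcal F$. This covers VM catalogs with several resources and arbitrary prices. The benchmark in this section is the integral optimum.

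**The price game.** Fix a resolution $n\ge1$. A *history* $h$ is a sequence of types in which each type occurs at most $n$ times. If $\tau$ occurs $i$ times in $h$, its price is $p_\tau(h)=(1-i/n)w_\tau$. Whenever the history is extended by $\tau$, a single bidder may buy any number of type-$\tau$ queries at the new price, provided its holdings stay in $\mathcal F$.

For a deterministic online buying policy $\pi$, let $R(\pi,h)$ be its total bids minus its total payments along $h$. Let $\Gamma_n$ be the largest $\Gamma$ for which some distribution over policies satisfies

$$
\mathbb E_\pi R(\pi,h)\ \ge\ \sum_\tau a_\tau\big(\Gamma w_\tau-p_\tau(h)\big)\qquad\text{for all }h\text{ and all }a\in\mathcal F. \tag{4}
$$

This is a finite linear program, and $0\le\Gamma_n\le1$.

**Theorem 5.1.** *For every catalog and every $n$:*

*(a) For every $m$, no randomized algorithm has ratio above $\Gamma_n$ on $m$-thick inputs. This holds even if the bidders come in announced groups of $m$ identical ones.*

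*(b) For every $\zeta\in(0,1)$, there is a scoring rule with ratio $(1-\zeta)(\Gamma_n-1/n)$.*

*Consequently, as $m\to\infty$, the optimal ratio on $m$-thick inputs tends to $\Gamma^*=\lim_n\Gamma_n$. Moreover, $\Gamma_n-1/n\le\Gamma^*\le\Gamma_n$, and LotteryAd approaches $\Gamma^*$.*

Thus thickness alone is as valuable as knowing in advance that the servers form large identical clusters. The proof is in Appendix B. A solution of (4) yields the scoring rule, and a certificate that (4) is infeasible yields a hard market.

## 6 Conclusion

We determined the optimal randomized ratio of OBM in thick markets for every bid-budget ratio, and characterized it for every finite catalog. One meta algorithm attains both. For arbitrary inputs, we determined the ratio to first order in $\kappa$.

**Limitations and Future Directions.** The exact randomized ratio at constant $\kappa$ without thickness is not settled here. The closed forms are tight against the LP, while Theorem 5.1 gives a computable value against the integral optimum. The rate in Theorem 4.3 is slow and has not been optimized. The program (4) can be very large, and the algorithm of Theorem 4.4 is not claimed to be efficient.

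## Appendix A: Proofs of Theorems in Section 4

### A.1 Proof of Proposition 4.1

**Randomized algorithms.** Choose $z\in(\frac1{k+1},\kappa]$. Take $N$ groups of $m$ bidders with unit budgets, and put the groups in a hidden uniformly random order. Phase $i\in[N]$ has $m(k+1)$ queries. The groups in positions $i,\dots,N$ bid $z$ on them, and the others bid zero.

Give each bidder in position $i$ a share $1/(m(k+1)z)<1/m$ of every query of phase $i$. This fills all budgets, so $P^*=Nm$ and the input is $m$-thick.

We may assume the algorithm never matches a zero bid. During phase $i$, the order of the remaining groups is still uniform. The group in position $j\ge i$ therefore receives at most $m(k+1)/(N-i+1)$ queries of that phase in expectation. No bidder can hold more than $k$ queries. With $\gamma=k/(k+1)$,

$$
\frac{\mathbb E[P]}{P^*}\le\frac{z(k+1)}N\sum_{j=1}^N\min\Big\{\gamma,\sum_{i\le j}\frac1{N-i+1}\Big\}.
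$$

As $N\to\infty$, the right side tends to

$$
z(k+1)\int_0^1\min\{\gamma,-\ln(1-y)\}\,dy=z(k+1)(1-e^{-\gamma}).
$$

Now let $z\downarrow1/(k+1)$.

**Deterministic algorithms.** Take one bidder with budget $1$, and let $0<\epsilon\le\kappa$. Send bids $\epsilon$ until its load exceeds $1-\kappa$ or $\lceil m/\epsilon\rceil$ queries have been sent. In the first case, follow with $\lceil m/\kappa\rceil$ bids $\kappa$, none of which fits. In both cases $P\le1-\kappa+\epsilon$, while the LP fills the budget using shares of at most $1/m$. Let $\epsilon\to0$. ∎

### A.2 Proof of Theorem 4.2

Fix a realization of $G$. By induction on $t$, the numbers $\mu_{u,t}$ and the set $S_t$ are functions of $G_t$ alone. Write $K=(K_1,\dots,K_V)$.

**Independence.** The scores, named copies and wins of $u$ in all rounds are functions of $K$ and $J_1,\dots,J_{u-1}$. This follows by induction on $u$, and for each $u$ by induction on $t$. Indeed, $H_{u,t}$ depends only on the named and real copies of lower-indexed bidders, and the rule of $u$ sees only its own input and wins. There are two consequences.

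First, $J_u$ is independent of the contents of the copies of $u$. Hence

$$
\mathbb E[P\mid G]=\frac1M\sum_{u,t}w_{u,t}\Pr[u\text{ wins }t]. \tag{5}
$$

Second, given $K$ and $J_1,\dots,J_{u-1}$, bidder $u$ is a hit in round $t$ with probability $1/M$. The hits in a fixed round are therefore independent, and $\Pr[H_{u,t}\ge L]\le\delta$ for every $u\in S_t$.

**The value of the lottery.** Put $\sigma_{u,t}=\mu_{u,t}-\delta w_{u,t}$ and $\rho=m/(ML)\le1$. The pair $(s_{u,t},H_{u,t})$ is determined before $K_t$ is drawn. Since $s_{u,t}\le w_{u,t}$,

$$
\beta_t:=\frac1M\sum_u\mathbb E\big[s_{u,t}\mathbf 1\{u\text{ wins }t\}\big]
=\frac1{ML}\sum_{u\in S_t}\mathbb E\big[s_{u,t}\mathbf 1\{H_{u,t}<L\}\big]
\ge\frac\rho m\sum_{u\in S_t}\sigma_{u,t}.
$$

The shortlist contains the $m$ largest positive values of $\sigma_{u,t}$. So for any weights $\bar x_{u,t}\in[0,1/m]$ with $\sum_u\bar x_{u,t}\le1$,

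$$
\beta_t\ge\rho\sum_u\bar x_{u,t}\,\sigma_{u,t}. \tag{6}
$$

**Combining the bounds.** Split each winning bid in (5) into its score and its surplus, and apply (2). For every solution $x$ of (1),

$$
\mathbb E[P\mid G]\ge\sum_{u,t}x_{u,t}(\Gamma w_{u,t}-\mu_{u,t})+\sum_t\beta_t.
$$

Now average over $G$ and the $m$-spread solution $x$. The coefficient of $x_{u,t}$ depends only on $G_t$, so we may replace $x_{u,t}$ by $\bar x_{u,t}=\mathbb E[x_{u,t}\mid G_t]$. By (6) and $\mu_{u,t}\le w_{u,t}$,

$$
\mathbb E[P]\ge\mathbb E\sum_{u,t}\bar x_{u,t}\big(\Gamma w_{u,t}-(1-\rho)\mu_{u,t}-\rho\delta w_{u,t}\big)\ge(\Gamma-\varepsilon)\,\mathbb E[w\cdot x].
$$

**Choice of $L$.** Let $\lambda=m/M\ge3\ln m$ and $L=\lceil\lambda+\sqrt{3\lambda\ln m}\rceil$. The Chernoff bound gives $\delta\le1/m$. Also $1-\rho=1-\lambda/L=O(\sqrt{\ln m/\lambda})$. ∎

**Estimating the scores.** In round $t$, rerun the algorithm $O(\xi^{-2}\log(2U/\xi))$ times on the input so far, with the recorded shortlists and fresh coins. By Hoeffding's inequality, with probability at least $1-\xi$ every empirical mean $\hat\mu_{u,t}$ is within $\xi w_{u,t}$ of $\mu_{u,t}$. Form the shortlist from $\hat\mu_{u,t}-(\delta+\xi)w_{u,t}$.

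The proof above applies conditionally on the simulation coins. When the estimates are accurate, (6) loses at most $2\xi\sum_u\bar x_{u,t}w_{u,t}$. Otherwise we use $\beta_t\ge0$. The ratio falls by at most $3\xi$.

### A.3 Proof of Theorem 4.3 and Corollary 4.3.1

We use a standard property of FirstFit [12].

**Lemma 1.** *If all sizes are at most $1/k$ and a query fits in no copy, the copies hold total size at least $\gamma(M-1)$.*

*Proof.* Every copy has load above $(k-1)/k$, so it holds at least $k$ queries. Suppose copies $i<j$ both have load below $\gamma$. Each query in $j$ failed to fit in $i$, so its size exceeds $1/(k+1)$. Then $j$ has load above $\gamma$, a contradiction. ∎

For $z\in[0,1]$ we have $1+z/M\ge(1+1/M)^z$. By Lemma 1 and (3), $\theta\ge1$ whenever the query fits nowhere. The score is then zero, so the rule is valid.

A win has surplus $w_t\theta$, which is $MB$ times the increase in $\theta$. Let $\theta'$ be the final value of $\theta$. The left side of (2) equals $B(\theta'-c)$. Every score is at least $w_t(1-\theta')$, so every plan satisfies

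$$
\sum_t x_t\big((1-c)w_t-s_t\big)\le(\theta'-c)\sum_t x_tw_t\le B(\theta'-c).
$$

The rule thus has ratio $1-c=1-e^{-\gamma}-O(1/M)$. For large $m$, apply Theorem 4.2 with $M=\lceil(m/\ln m)^{1/3}\rceil$. For bounded $m$, the hidden constant makes the claim trivial. The upper bound is Proposition 4.1. ∎

For the corollary, suppose again that a query fits nowhere, so every copy is nonempty. If $i<j$, the smallest size in copy $j$ exceeds the free space of copy $i$. The free space of copy $j$ is a multiple of that size. The binary expansions of the free spaces therefore use disjoint digits, and they sum to less than $1$.

Hence the conclusion of Lemma 1 holds with $\gamma=1$, and the rule (3) with this value has ratio $1-1/e-O(1/M)$. For the upper bound, use the construction of A.1 with $z=1$ and $m$ queries per phase. The same calculation gives $1-1/e$. ∎

### A.4 Proof of Theorem 4.4

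We use the following theorem of Kulkarni, Reis and Rothvoss [14].

> For all $N$ and $d$, there is a randomized online algorithm that assigns signs $\chi_i$ to any fixed sequence $v_1,\dots,v_N\in\mathbb R^d$ with $\|v_i\|_2\le1$, so that every prefix sum $S=\sum_{i\le t}\chi_iv_i$ is $10$-subgaussian.

In particular, $(\mathbb E\langle S,f\rangle^4)^{1/4}=O(\|f\|_2)$ for every fixed vector $f$. Multiplying all signs by one fair random sign ensures $\mathbb E S=0$.

We may assume that $\kappa$ is below a small absolute constant. Queries with no positive bid are skipped. Put $\ell=1-\kappa$ and choose $q$ with $\kappa/2<2^{-q}\le\kappa$. For an absolute constant $A$ fixed below, define

$$
\psi(y)=A\kappa\Big(1+\frac{|y-\ell|}{9A\kappa}\Big)^{-3},\qquad \phi_0(y)=(1-e^{y-\ell})^+,\qquad \phi=\phi_0+\psi.
$$

The function $\psi$ is $\frac13$-Lipschitz and $\int_{\mathbb R}\psi=9A^2\kappa^2$. On $[0,\ell)$ the slope of $\phi_0$ is below $-1/e$. Hence $\phi$ is positive and decreasing on $[0,\infty)$. Also $\phi(0)\le0.7$.

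**Fractional allocation.** Start with all $y_u=0$. Cut query $t$ into $2^q$ pieces. Give each piece in turn to a bidder maximizing $w_{u,t}\phi(y_u)$. Charge that bidder $2^{-q}w_{u,t}\phi(y_u)$, then increase $y_u$ by $2^{-q}z_{u,t}$. The charges are used only in the analysis.

Let $\beta_t$ be the total charge for query $t$, and let $B_uQ_u$ be the total charge to bidder $u$. From now on $y_u$ denotes the final value. The number $Q_u$ is a left Riemann sum of $\phi$ with mesh at most $\kappa^2$. Therefore

$$
\beta_t\ge w_{u,t}\phi(y_u),\qquad Q_u\le\int_0^{y_u}\phi+\kappa^2,\qquad Q_u\le0.7\,y_u. \tag{7}
$$

**Rounding.** We round each query's shares bit by bit, as in [15], at levels $i=q,\dots,1$. Before level $i$, the shares are multiples of $2^{-i}$ and sum to $1$. An even number of them are odd multiples, and we pair these up. For a pair $(u,v)$, a sign $\chi$ adds $\chi2^{-i}$ to the share of $u$ and subtracts it from that of $v$. After level $1$, one bidder has share $1$. It is offered the query and accepts if the query fits.

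Each level chooses its signs, over all rounds, with its own independent copy of the algorithm of [14]. Write $z_{u,t}=\hat z_u2^{-r_u}$ with $\hat z_u\in(\frac12,1]$ and $r_u$ an integer. The pair $(u,v)$ is represented by the vector

$$
\big(\hat z_u\,e_{u,r_u}-\hat z_v\,e_{v,r_v}\big)/\sqrt2,
$$

where the $e_{u,r}$ are orthonormal. Each level uses at most $UV$ vectors and $UV$ coordinates. Conditional on the signs at higher levels, its input sequence is fixed, so the theorem applies.

Fix $u$, and let $y_u+Z$ be the total size offered to it. Let $z^*$ be the largest size of a query in which $u$ had a positive fractional share, or zero if there is none. Positive shares are at least $2^{-q}$, so $z^*\le\min\{\kappa,2y_u/\kappa\}$.

Let $f=\sum_r2^{-r}e_{u,r}$, summed over the exponents of those queries. Then $\|f\|_2=O(z^*)$. If $S_i$ is the signed sum at level $i$, then $Z=\sqrt2\sum_i2^{-i}\langle S_i,f\rangle$. By Minkowski's inequality, for an absolute constant $C$,

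$$
\mathbb E Z=0,\qquad \mathbb E Z^4\le(Cz^*)^4.
$$

**Expected load.** A bidder that rejects a query already has load above $\ell$. So the final load of $u$ is at least $\min\{y_u+Z,\ell\}$. Let $\Lambda_u$ be its expected load and $d=|y_u-\ell|$. Since $\mathbb E Z=0$,

$$
\Lambda_u\ge\min\{y_u,\ell\}-\mathbb E(|Z|-d)^+,\qquad \mathbb E(|Z|-d)^+\le\min\Big\{C\kappa,\frac{(Cz^*)^4}{d^3}\Big\}. \tag{8}
$$

Set $A=8C$. The last minimum is then at most $\psi(y_u)$: use its first term when $d\le9A\kappa$, and its second term otherwise.

**Dual feasibility.** Let $\alpha_u=\Lambda_u-Q_u$, so that $\mathbb E[P]=\sum_uB_u\alpha_u+\sum_t\beta_t$. For all $y\ge0$,

$$
\min\{y,\ell\}-\int_0^y\phi_0+\phi_0(y)=1-e^{-\ell}.
$$

Together with (7) and (8), this gives

$$
\alpha_u+\phi(y_u)\ge\Gamma:=1-e^{-\ell}-(9A^2+1)\kappa^2.
$$

Hence $w_{u,t}\alpha_u+\beta_t\ge\Gamma w_{u,t}$ for all $u,t$.

It remains to check that $\alpha_u\ge0$. If $y_u\ge\frac14$, then $\phi(y_u)\le\phi(\frac14)<\Gamma$, which suffices. If $y_u<\frac14$, then $d\ge\frac12$ and the loss in (8) is at most $16C^4\kappa^2y_u\le0.3y_u$. So $\Lambda_u\ge0.7y_u\ge Q_u$. Weak duality now gives $\mathbb E[P]\ge\Gamma P^*$.

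Finally, $\frac1{k+1}\ge\frac\kappa{1+\kappa}\ge\kappa-\kappa^2$. Proposition 4.1, whose randomized construction has a known length, therefore bounds every algorithm by $1-e^{-(1-\kappa)}+O(\kappa^2)$. ∎

## Appendix B: Proof of Theorem 5.1

### B.1 The Hard Market

We may assume $\Gamma_n<1$. Fix a rational $\Gamma\in(\Gamma_n,1]$. By the minimax theorem, there is a rational distribution $\nu$ on pairs $(h,a)$ with

$$
\max_\pi\mathbb E_\nu R(\pi,h)<\mathbb E_\nu\sum_\tau a_\tau\big(\Gamma w_\tau-p_\tau(h)\big). \tag{9}
$$

A type absent from $h$ has price $w_\tau\ge\Gamma w_\tau$. We may therefore set $a_\tau=0$ for such types.

**Construction.** Take a list of $N$ labels $(h,a)$ whose frequencies are exactly $\nu$. Assign them by a uniformly random bijection to $N$ groups of $m$ bidders.

Stage $i$ has one batch of queries for each history $g$ of length $i$. Suppose $g$ ends in $\tau$. A label $(h,a)$ contributes $ma_\tau$ queries to this batch if $g$ is the prefix of $h$ ending at its last $\tau$. Thus the batch sizes do not depend on the bijection. The queries of the batch have type $\tau$ for every bidder whose history begins with $g$, and they are unavailable to the others. For the analysis, tag each of them with the price $p_\tau(g)$.

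**The optimum.** Give each group the queries that its label contributed, $a_\tau$ of each type per bidder. This collects the bid of every query, so

$$
P^*=Nm\,\mathbb E_\nu\sum_\tau a_\tau w_\tau.
$$

Permuting the bidders of each group at random makes this solution $m$-spread. The tags sum to $Nm\,\mathbb E_\nu\sum_\tau a_\tau p_\tau(h)$.

**The algorithm's reward.** Define a bidder's *profit* as the sum of bid minus tag over its matched queries. The reward is at most the sum of all tags plus the sum of all profits. We claim that each bidder's expected profit is at most $\max_\pi\mathbb E_\nu R(\pi,h)$. By (9), this gives $\mathbb E[P]<\Gamma P^*$.

Write $g\preceq h$ if $g$ is a prefix of $h$. For holdings $b\in\mathcal F$ and prefixes $g$ of positive probability, define by backward induction

$$
\Phi(g,b)=\sum_\tau\Pr_\nu[g\tau\preceq h\mid g\preceq h]\ \max_{j\ge0:\ b+je_\tau\in\mathcal F}\Big\{j\big(w_\tau-p_\tau(g\tau)\big)+\Phi(g\tau,b+je_\tau)\Big\}.
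$$

Terms of probability zero are omitted. This is the dynamic program for the best policy, so $\Phi(\emptyset,0)=\max_\pi\mathbb E_\nu R(\pi,h)$.

Condition on the algorithm's coins and on every group's history truncated to length $i$. This determines the execution through stage $i$. The labels beginning with a given $g$ of length $i$ are still uniformly permuted among the groups with that prefix. So each such group has a label distributed as $\nu$ conditioned on $g\preceq h$.

It follows that a bidder's profit so far plus $\Phi(g,b)$ is a supermartingale over the stages. Here $\Phi$ is taken to be zero once the bidder's history has ended. This proves the claim. Letting $\Gamma\downarrow\Gamma_n$ proves (a). ∎

### B.2 The Scoring Rule

The program (4) has a rational optimal solution. So there is a list of $M_0$ policies whose average satisfies (4) with $\Gamma=\Gamma_n$.

A *block* consists of $M_0$ copies, one for each policy, together with a history that is initially empty. We use $D\ge(|T|^2+|T|)/\zeta$ blocks, so $M=DM_0$. When a block's history is extended by $\tau$, each of its copies *orders* the queries that its policy would buy. The block then *waits for $\tau$* until all these orders are filled.

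On a query of type $\tau$, the rule acts as follows.

1. While no block waits for $\tau$ and some non-waiting block has a positive $\tau$-price, take a non-waiting block with the highest $\tau$-price and extend its history by $\tau$.
2. If a block waits for $\tau$, output its $\tau$-price as the score and name one of its copies with an unfilled order. A win fills that order. If no block waits for $\tau$, output zero.

Unavailable queries receive score zero. A copy holds no more than its policy has bought, so it remains feasible. At most one block waits for each type. Every win occurs at the price the policy would pay. Therefore every block has nonnegative surplus, and a non-waiting block with history $h$ has average surplus $\mathbb E_\pi R(\pi,h)$ per copy.

**Lemma 2.** *If the rule outputs score $s$ for type $\tau$, then all but at most $|T|$ blocks have final $\tau$-price at most $s+w_\tau/n$.*

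*Proof.* Suppose the score comes from a waiting block. Just before its last extension, its price was $s+w_\tau/n$, the highest among the non-waiting blocks. If instead no block waits for $\tau$, all non-waiting blocks have $\tau$-price zero. In both cases at most $|T|$ blocks were waiting, and prices never rise. ∎

Fix a plan $x$ with type counts $a\in\mathcal F$. For each type with $a_\tau>0$, let $s_\tau$ be the smallest score output for it. Put

$$
W=\sum_\tau a_\tau w_\tau,\qquad \Sigma=\sum_{\tau:\,a_\tau>0}a_\tau s_\tau\le\sum_tx_ts_t.
$$

By Lemma 2, all but $|T|^2+|T|$ blocks end non-waiting and have price at most $s_\tau+w_\tau/n$ for all these types. By (4), each such block has average surplus at least $(\Gamma_n-1/n)W-\Sigma$. Since all surpluses are nonnegative,

$$
\frac1M\sum_{t\text{ won}}(w_t-s_t)\ge(1-\zeta)\big((\Gamma_n-1/n)W-\Sigma\big)\ge(1-\zeta)(\Gamma_n-1/n)W-\sum_tx_ts_t.
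$$

This is (2), which proves (b).

Finally, the optimal ratio on $m$-thick inputs is nondecreasing in $m$, so it has a limit $\Gamma^*$. Part (a) gives $\Gamma^*\le\Gamma_n$. Part (b) and Theorem 4.2 give $\Gamma^*\ge\Gamma_n-1/n$, by letting $m\to\infty$ with $M$ fixed and then $\zeta\to0$. ∎
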